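\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\bfb}{\mathbf b}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\sgn}{sign}

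\title{Optimal global convergence rates for the MUON,\\ the Adam, and the RMSprop optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are usually trained with variants of gradient descent that use momentum, normalization, or both. Beretti, Dereich, Do, and Jentzen recently showed that MUON, like the momentum and the Adam optimizers, converges with Polyak's rate $(\sqrt\chi-1)/(\sqrt\chi+1)$ if it is started sufficiently close to a nondegenerate minimizer at which the Hessian has condition number $\chi$. In this work we remove the restriction on the initial value. We give explicit learning rates, fixed in advance, with which MUON, Adam, and also RMSprop converge with Polyak's rate from every initial value. The objective function is assumed to be smooth and to satisfy a Polyak--{\L}ojasiewicz inequality, both with unknown constants. It may be nonconvex and may have non-isolated minimizers. For MUON the global phase costs a number of steps that is polylogarithmic in the initial distance and in the inverse of the regularization parameter. No predetermined learning rates give a better rate. In contrast, we prove that the standard gradient descent and the momentum optimizers admit no global linear rate on this class, whatever bounded positive learning rates are used.
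\end{abstract}

\tableofcontents

\section{Introduction}

The training of deep neural networks relies on gradient descent (GD) and its modifications. Among the most widely used are the momentum optimizer \cite{Polyak}, the RMSprop optimizer \cite{RMS}, the Adam optimizer \cite{KB}, and the MUON optimizer \cite{Jordan}, which approximately orthogonalizes the momentum by Newton--Schulz (NS) iterations. For $\chi\in(1,\infty)$ we write
\begin{equation}
\varrho_\chi=\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
Beretti, Dereich, Do, and Jentzen \cite[Theorem~1.2]{BDDJ} determined the rates of these methods near a minimizer at which the Hessian has its spectrum in $[r,r\chi]$. For nearly constant learning rates and the momentum parameter $\alpha=\varrho_\chi^2$, the rate is $\varrho_\chi$ for momentum GD, Adam, and MUON, and it is $(\chi-1)/(\chi+1)$ for GD and RMSprop.

That theorem concerns a neighborhood of the minimizer in which the NS map is almost linear, so that no orthogonalization takes place there. In this work we determine the \emph{global} rates of the same five optimizers. MUON and Adam keep the rate $\varrho_\chi$, RMSprop improves to it, and GD and momentum GD have no global linear rate. Subsection~\ref{ss:def} introduces the notion of rate that we use and Subsection~\ref{ss:main} contains the results.

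\subsection{Definition: Global rate of convergence}\label{ss:def}

We denote by $\fD\in\N$ the dimension, by $\|\cdot\|$ the Euclidean (Frobenius) norm, and by $\|\cdot\|_\op$ the operator norm. A \emph{modulus} is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ with $\lim_{t\searrow0}\omega(t)=0$.

\begin{definition}[Objective functions]\label{d:class}
Let $r\in(0,\infty)$, $\chi\in(1,\infty)$, $\Lambda\in[1,\infty)$ and let $\omega$ be a modulus. We denote by $\cF(r,\chi,\Lambda,\omega)$ the set of all $\cL\in C^2(\R^\fD,\R)$ with a nonempty set $\cS$ of global minimizers such that for all $\theta\in\R^\fD$, $\vartheta\in\cS$
\begin{enumerate}
\item it holds that $\|\Hess\cL(\theta)\|_\op\le\Lambda$ and $\cL(\theta)-\cL(\vartheta)\le\Lambda\|\nabla\cL(\theta)\|^2$,
\item it holds that $\|\Hess\cL(\theta)-\Hess\cL(\vartheta)\|_\op\le\omega(\|\theta-\vartheta\|)$, and
\item every eigenvalue of $\Hess\cL(\vartheta)$ lies in $\{0\}\cup[r,r\chi]$.
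\end{enumerate}
We denote by $\cF(r,\chi)$ the union of these sets over all $\Lambda$ and $\omega$.
\end{definition}

The second inequality in item~(i) is the Polyak--{\L}ojasiewicz (PL) inequality. Given item~(i), item~(ii) holds for some $\omega$ if the minimizer is unique or the Hessian is uniformly continuous. Thus $\cF(r,\chi)$ contains every strongly convex $C^2$ function with bounded Hessian and every linear least squares objective that satisfies item~(iii). The numbers $r$ and $\chi$ constrain the Hessian only at the minimizers.

As in \cite{BDDJ,DJR}, an optimizer is a sequence of functions $\Phi_n\colon(\R^\fD)^n\to\R^\fD$, $n\in\N$. A \emph{trajectory} for $\cL$ with learning rates $\gamma=(\gamma_n)_{n\in\N}$ is a sequence $\Theta\colon\N_0\to\R^\fD$ with
\begin{equation}
\forall\,n\in\N\colon\quad\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n\bigl(\nabla\cL(\Theta_0),\dots,\nabla\cL(\Theta_{n-1})\bigr).
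\end{equation}

\begin{definition}[Global rate of convergence]\label{d:rate}
Let $\chi\in(1,\infty)$ and let $(\Phi_n)_{n\in\N}$ be an optimizer. We call $\rho\in(0,1)$ attainable if for every $r\in(0,\infty)$ there is a bounded sequence $\Gamma\colon\N\to(0,\infty)$ with the following property. For all $\cL\in\cF(r,\chi)$, $R\in(0,\infty)$ there is $\fC\in(0,\infty)$ such that for every trajectory $\Theta$ with learning rates $\Gamma$ and $\dist(\Theta_0,\cS)\le R$ there is $\vartheta\in\cS$ with
\begin{equation}
\forall\,n\in\N_0\colon\quad\|\Theta_n-\vartheta\|\le\fC\rho^n\dist(\Theta_0,\cS).
\end{equation}
The global $\chi$-rate of $(\Phi_n)_{n\in\N}$ is the infimum of the attainable numbers. It is $1$ if there are none.
\end{definition}

In \cite[Definition~1.1]{BDDJ} the initial value is close to the minimizer, and the learning rates are nearly constant and chosen after $\cL$. Here the initial value is arbitrary, and the learning rates may vary but are chosen before $\cL$. They have to vary, since MUON fails to converge globally for every constant learning rate (Proposition~\ref{p:const}).

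\subsection{Main result: Global rates of GD, momentum, RMSprop, Adam, and MUON}\label{ss:main}

We call a MUON optimizer \emph{positive} if its NS iteration multiplies every singular value by a positive factor (Definition~\ref{d:muon}). The classical NS method, the quintic iteration of \cite{Jordan}, and Polar Express all have this property (Lemma~\ref{l:practical}).

\begin{theorem}\label{t:main}
Let $\fD\in\N\setminus\{1\}$, $\chi\in(1,\infty)$, $\varepsilon\in(0,\infty)$, $\beta\in(0,1)$, $\alpha\in[\varrho_\chi^2,1)$. Then
\begin{enumerate}
\item the GD optimizer has global $\chi$-rate $1$,
\item the $\alpha$-momentum GD optimizer has global $\chi$-rate $1$,
\item the $\beta$-$\varepsilon$-RMSprop optimizer has global $\chi$-rate $\frac{\sqrt\chi-1}{\sqrt\chi+1}$,
\item the $\alpha$-$\beta$-$\varepsilon$-Adam optimizer has global $\chi$-rate $\sqrt\alpha$, and
\item every positive $\alpha$-MUON optimizer has global $\chi$-rate $\sqrt\alpha$
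\end{enumerate}
(cf.\ Definitions \ref{d:rate}, \ref{d:muon}, \ref{d:adam}, and \ref{d:gd}). In particular, for $\alpha=\varrho_\chi^2$ the rate in items~(iv) and~(v) is $\frac{\sqrt\chi-1}{\sqrt\chi+1}$.
\end{theorem}

Items~(i) and~(ii) follow from Corollary~\ref{c:gd}, items~(iii) and~(iv) from Corollary~\ref{c:adam}, and item~(v) from Corollary~\ref{c:muon}. The lower bounds in items~(iii)--(v) remain true for unbounded learning rates of either sign (Proposition~\ref{p:lower}). Unbounded learning rates do improve our bound on the constant $\fC$. We state this for MUON and prove it in Subsection~\ref{ss:muonsharp}.

\begin{theorem}\label{t:quant}
Let $r\in(0,\infty)$, $\chi\in(1,\infty)$, $\alpha\in[\varrho_\chi^2,1)$. Consider a positive $\alpha$-MUON optimizer with regularization parameter $b_{0,1}=\varepsilon\in(0,1]$, let $\bfb=\varepsilon^{-1}\prod_{k=1}^Kb_{k,0}$, and let
\begin{equation}
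\Gamma_n=\begin{cases}\bfb^{-1}\bigl(k^{-1}+\exp(2^k-j/k)\bigr)&\colon n=8^k+j\text{ with }k\in\N,\ j\in\{1,\dots,3^k\},\\ (\bfb r\sqrt\chi)^{-1}&\colon\text{otherwise}.\end{cases}
\end{equation}
Then for all $\Lambda\in[1,\infty)$, $\rho\in(\sqrt\alpha,1)$ and every modulus $\omega$ there are $\fC,\delta\in(0,\infty)$, independent of $\varepsilon$, with the following property. For every $\cL\in\cF(r,\chi,\Lambda,\omega)$ and every trajectory $\Theta$ whose learning rates satisfy $|\gamma_n-\Gamma_n|\le\delta\Gamma_n$ for all $n\in\N$ there is $\vartheta\in\cS$ such that, with $R=\dist(\Theta_0,\cS)$,
\begin{equation}
\forall\,n\in\N_0\colon\quad\|\Theta_n-\vartheta\|\le\exp\bigl(\fC[\log(e+R/\varepsilon)]^3\bigr)\rho^nR.
\end{equation}
\end{theorem}

Hence MUON reaches the accuracy $\eta\in(0,R)$ within $\log(R/\eta)/\log(1/\rho)+O([\log(e+R/\varepsilon)]^3)$ steps. All but $O(n^{0.53})$ of the first $n$ learning rates are equal to the constant $(\bfb r\sqrt\chi)^{-1}$ used in \cite{BDDJ}.

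The constant $\fC$ depends on $\Lambda$, $\omega$, $r$, $\chi$, and $\rho$, and we do not track this dependence. For $\alpha\in(0,\varrho_\chi^2)$ we obtain global linear convergence of Adam and MUON, but not the exact rate (Corollary~\ref{c:sharp}). As in \cite{BDDJ}, gradients are exact and the Nesterov variant of MUON is not considered.

\subsection{Literature review}

The local rate $\varrho_\chi$ is due to Polyak \cite{Polyak} for momentum GD, to Dereich, Jentzen, and Riekert \cite{DJR} for Adam, and to \cite{BDDJ} for MUON. The article \cite{BDDJ} is the closest to ours. We take from it the description of the optimizers, the linearization of the NS map at zero (see also \cite{JGM,LT}), and the use of small initial values to linearize in the lower bounds. Local accelerated rates at non-isolated minimizers were proved by Kassing and Weissmann \cite{KW} for momentum GD on $C^4$ functions and by Feng and Yuan \cite{FY} for Nesterov's method on $C^2$ functions.

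Several global results without the accelerated rate are available. Li and Tan \cite{LT} prove that the gradients of MUON tend to zero for small constant learning rates. Their Lyapunov function is the objective plus a tracking error, and the one in Lemma~\ref{l:descent} is a variant of it. Jawanpuria, Garai, and Mishra \cite{JGM} prove linear convergence of MUON without momentum on quadratics, at best with the rate of GD. Zhu and Huang \cite{ZH} prove linear convergence of a proximal Adam method with small learning rates under a PL condition. Do, Dereich, and Jentzen \cite{DDJ} give an error analysis of MUON for stochastic problems. We are not aware of a published result that gives the rate $\varrho_\chi$ for MUON, Adam, or RMSprop from every initial value.

Momentum GD with Polyak's parameters can cycle on strongly convex functions \cite{LRP}, and no constant parameters accelerate it on that class \cite{GTD,Hernanz}. Item~(ii) of Theorem~\ref{t:main} concerns a larger class of functions and all bounded positive learning rates. Van Scoy and Lessard \cite{VSL} design a globally convergent method for $C^2$ functions whose Hessian has its spectrum in $[r,r\chi]$ everywhere. Its rate is about $1-\sqrt{2/\chi}$ for large $\chi$, whereas $\varrho_\chi$ is about $1-2/\sqrt\chi$. The complexity lower bound for PL functions in \cite{YFL} is compatible with our results, because our constants depend on $\Lambda$ and $\omega$.

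The ingredients of our learning rates have a long history. Inserting safe steps into a fast method is the idea of spacer steps \cite{LY}. Geometrically decreasing steps for normalized methods are analyzed in \cite{Goffin} and are used for MUON in \cite{MHCC}. That normalization removes the need to know the smoothness constant is the theme of \cite{YLFH}. The acceleration of GD on quadratics by Chebyshev steps is due to Young \cite{Young}, and arcsine distributed inverse step sizes, as in item~(ii) of Lemma~\ref{l:base}, are studied in \cite{PZ}. Our contribution is to show that, for normalized methods, a predetermined set of steps of density zero suffices to make the local rate global, and that this is impossible for GD and momentum GD.

\subsection{Structure of this article}

Section~\ref{s:general} contains upper and lower bounds for an abstract class of normalized momentum methods. We apply them to MUON in Section~\ref{s:muon} and to RMSprop and Adam in Section~\ref{s:adam}. Section~\ref{s:gd} treats GD and momentum GD.

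\section{Optimal global convergence rates of normalized momentum methods}\label{s:general}

The goal of this section is Corollary~\ref{c:sharp}, which combines the upper bound in Theorem~\ref{t:upper} with the lower bound in Proposition~\ref{p:lower}.

\subsection{Normalized momentum methods and base sequences}

\begin{definition}[Normalized momentum method]\label{d:norm}
Let $\alpha,\tau\in[0,1)$, $\bfb\in(0,\infty)$. An optimizer $(\Phi_n)_{n\in\N}$ is an $\alpha$-$\bfb$-$\tau$-normalized momentum method if there are $\kappa\in[1,\infty)$, $q\in(\alpha,1)$ and real numbers $\bfb_n\to\bfb$ with the following property. For all $n\in\N$, $g_1,\dots,g_n\in\R^\fD$ and
\begin{equation}\label{e:mG}
m_n=(1-\alpha)\sum_{k=1}^n\alpha^{n-k}g_k,\qquad G_n=\max_{1\le k\le n}q^{n-k}\|g_k\|,\qquad\Delta_n=\max_{2\le k\le n}\|g_k-g_{k-1}\|
\end{equation}
(with $\Delta_1=0$) there is a symmetric $P_n\in\R^{\fD\times\fD}$ such that $\Phi_n(g_1,\dots,g_n)=P_nm_n$ and
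\begin{equation}\label{e:norm}
\frac{I}{\kappa(1+G_n)}\preceq P_n\preceq\kappa I,\qquad\|P_n-\bfb_nI\|_\op\le\kappa G_n,\qquad\|P_nm_n\|\le\kappa(1+\Delta_n)^\tau.
\end{equation}
\end{definition}

Note that \eqref{e:mG} implies
\begin{equation}\label{e:mbound}
\|m_n\|\le(1-\alpha/q)^{-1}G_n.
\end{equation}

\begin{definition}[Base sequence]
Let $\alpha\in[0,1)$, $r\in(0,\infty)$, $\chi\in(1,\infty)$, $\varrho\in[\alpha,1)$ and for $v\in\R$ let
\[
A(v)=\begin{pmatrix}1-(1-\alpha)v&-\alpha v\\1-\alpha&\alpha\end{pmatrix}.
\]
A sequence $(h_n)_{n\in\N}$ with $0<\inf_nh_n\le\sup_nh_n<\infty$ is a base sequence with rate $\varrho$ if for every $\rho>\varrho$
\[
\sup\bigl\{\rho^{-n}\|A(h_{s+n}\lambda)\cdots A(h_{s+1}\lambda)\|_\op\colon s\in\N_0,\ n\in\N,\ \lambda\in[r,r\chi]\bigr\}<\infty.
\]
\end{definition}

The following examples are classical (cf.\ \cite{Polyak,PZ,Young}). We include a proof because we need the uniformity in $s$ and $\lambda$.

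\begin{lemma}\label{l:base}
Let $r\in(0,\infty)$, $\chi\in(1,\infty)$.
\begin{enumerate}
\item For $\alpha\in[\varrho_\chi^2,1)$, $h_n=(r\sqrt\chi)^{-1}$ is a base sequence with rate $\sqrt\alpha$.
\item For $\alpha=0$, $h_n=2[r(\chi+1+(\chi-1)\cos n)]^{-1}$ is a base sequence with rate $\varrho_\chi$.
\item For $\alpha\in(0,\varrho_\chi^2)$, $h_n=\frac{2(1+\alpha)}{(1-\alpha)r(\chi+1)}$ is a base sequence whose rate $\varrho_{\alpha,\chi}\in(\sqrt\alpha,1)$ is the larger root of $z^2-(1+\alpha)\frac{\chi-1}{\chi+1}z+\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:base}]
The matrix $A=A(h_n\lambda)$ has determinant $\alpha$ and trace $1+\alpha-(1-\alpha)h_n\lambda$. In item~(i) we have $\sqrt\chi\le(1+\sqrt\alpha)/(1-\sqrt\alpha)$, so that $(1-\alpha)h_n\lambda\in[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$ and the trace has absolute value at most $2\sqrt\alpha$. In item~(iii) its absolute value is at most $(1+\alpha)\frac{\chi-1}{\chi+1}\in(2\sqrt\alpha,1+\alpha)$. In both cases the spectral radius is at most the claimed rate $\varrho$. A Schur decomposition gives $\|A^n\|_\op\le\varrho^n+n\varrho^{n-1}\|A\|_\op$, which proves items~(i) and~(iii).

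For item~(ii) fix $\rho>\varrho_\chi$, let $x(t)=r(\chi+1+(\chi-1)\cos t)/2$, and let $f_\eta(\lambda,t)=\log(\eta+|1-\lambda/x(t)|)$ for $\eta\ge0$. Let $F_\eta(\lambda)$ be the mean of $f_\eta(\lambda,\cdot)$ over a period. For $b>0$ the mean of $\log|a+b\cos t|$ is $\log(b/2)$ if $|a|\le b$ and $\log((a+\sqrt{a^2-b^2})/2)$ if $a>b$. Hence
\[
F_0(\lambda)=\log\frac{\chi-1}{\chi+1+2\sqrt\chi}=\log\varrho_\chi\qquad\text{for all }\lambda\in[r,r\chi].
\]
By monotone convergence and Dini's theorem there is $\eta>0$ with $\max_{[r,r\chi]}F_\eta<\log\rho$.

The averages $\frac1n\sum_{j=s+1}^{s+n}f_\eta(\lambda,j)$ converge to $F_\eta(\lambda)$ uniformly in $s$ and $\lambda$. Indeed, the analogous statement for functions $c(\lambda)e^{ikt}$ with $c$ continuous and $k\in\mathbb Z$ follows by summing a geometric series, and $f_\eta$ is a uniform limit of finite sums of such functions. Therefore $\rho^{-n}\prod_{j=s+1}^{s+n}|1-h_j\lambda|$ is bounded uniformly in $s$, $n$, and $\lambda$. For $\alpha=0$ the entries of $A(h_{s+n}\lambda)\cdots A(h_{s+1}\lambda)$ are zero or products of this form with $n$ or $n-1$ factors. This proves item~(ii).
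\end{proof}

\subsection{Upper bounds on global convergence rates}

We overwrite a base sequence on sparse windows. Every sufficiently late window brings the trajectory close to the minimizers (Lemma~\ref{l:entry}). Between the windows the trajectory then contracts with the local rate (Lemma~\ref{l:local}), and the windows are too short to affect this rate.

\begin{setting}\label{set}
Let $(\Phi_n)_{n\in\N}$ be an $\alpha$-$\bfb$-$\tau$-normalized momentum method, let $h$ be a base sequence with rate $\varrho$ for $\alpha,r,\chi$, let $\iota\in\{0,1\}$ satisfy $\iota\tau=0$, and let
\begin{equation}\label{e:sched}
\Gamma_n=\begin{cases}\bfb^{-1}\bigl(k^{-1}+\iota\exp(2^k-j/k)\bigr)&\colon n=8^k+j\text{ with }k\in\N,\ j\in\{1,\dots,3^k\},\\ \bfb^{-1}h_n&\colon\text{otherwise}.\end{cases}
\end{equation}
Let $n_k=8^k+3^k$ and call $\{8^k+1,\dots,n_k\}$ the $k$-th window. Let $\cL\in\cF(r,\chi,\Lambda,\omega)$ have the minimum $\cL_*$ and let $\Theta$ be a trajectory whose learning rates satisfy $|\gamma_n-\Gamma_n|\le\Gamma_n/2$ for all $n$. Let $R=\dist(\Theta_0,\cS)$ and
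\[
\fn(R)=1+R\ \text{ if }\iota=0,\qquad\fn(R)=[\log(e+R)]^3\ \text{ if }\iota=1.
\]
Let $g_0=m_0=0$ and $g_n=\nabla\cL(\Theta_{n-1})$ for $n\in\N$, let $m_n,G_n,\Delta_n,P_n$ be as in Definition~\ref{d:norm}, and let $\xi_n=\Theta_n-\Theta_{n-1}=-\gamma_nP_nm_n$.
\end{setting}

In this subsection $c$ and $C$ denote positive constants whose values may change from one occurrence to the next. All constants may depend on the method, on $h,r,\chi,\Lambda,\omega$, and on the rates fixed in the respective statement. They do not depend on $\cL$, $\gamma$, $\Theta$, or any index. We use the standard estimates
\begin{equation}\label{e:basic}
\|\nabla\cL(\theta)\|^2\le2\Lambda(\cL(\theta)-\cL_*)\le\Lambda^2\dist(\theta,\cS)^2,\qquad\dist(\theta,\cS)\le2\Lambda\|\nabla\cL(\theta)\|.
\end{equation}
The first two follow from the bound on the Hessian. For the last one (cf.\ \cite{KNS}) consider the gradient flow started in $\theta$. By the PL inequality, $\cL-\cL_*$ tends to zero along the flow and $\frac{d}{dt}\sqrt{\cL-\cL_*}\le-\|\nabla\cL\|/(2\sqrt\Lambda)$ outside $\cS$. The flow thus has length at most $2\sqrt{\Lambda(\cL(\theta)-\cL_*)}\le2\Lambda\|\nabla\cL(\theta)\|$ and converges to a point of $\cS$.

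\begin{lemma}\label{l:descent}
Assume Setting~\ref{set} and for $n\in\N$ let
\[
Z_n=\sum_{j=1}^nq^{n-j}\|g_j-g_{j-1}\|^2\qquad\text{and}\qquad y_n=\bigl(\cL(\Theta_{n-1})-\cL_*+Z_n\bigr)^{1/2}.
\]
Then there are constants $c,C$ such that for all $n\in\N$
\begin{enumerate}
\item it holds that $y_1\le CR$ and $G_n\le Cy_n$,
\item it holds that $y_{n+1}\le\max\{y_n-c\gamma_n,\,C(1+\gamma_n)\}$, and
\item if $\gamma_n\le c$, then $y_{n+1}\le y_n\exp(-c\gamma_n/(1+y_n))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:descent}]
Induction shows $m_n-g_n=-\sum_{j=1}^n\alpha^{n-j+1}(g_j-g_{j-1})$. Moreover, for $1\le k\le n$ we have $q^{n-k}\|g_k\|\le\|g_n\|+\sum_{j=k+1}^nq^{n-j}\|g_j-g_{j-1}\|$. The Cauchy--Schwarz inequality hence gives
\begin{equation}\label{e:track}
\|m_n-g_n\|\le\sqrt{Z_n/(1-q)}\qquad\text{and}\qquad G_n\le\|g_n\|+\sqrt{Z_n/(1-q)}.
\end{equation}
Together with \eqref{e:basic} this proves item~(i).

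The bound on the Hessian, \eqref{e:track}, and Young's inequality yield
\begin{align*}
\cL(\Theta_n)&\le\cL(\Theta_{n-1})+\langle m_n,\xi_n\rangle+\tfrac{1-q}2Z_n+\bigl(\tfrac1{2(1-q)^2}+\tfrac\Lambda2\bigr)\|\xi_n\|^2,\\
Z_{n+1}&\le qZ_n+\Lambda^2\|\xi_n\|^2.
\end{align*}
Adding these, we obtain $y_{n+1}^2\le y_n^2-\gamma_n\langle m_n,P_nm_n\rangle-\frac{1-q}2Z_n+C_1\|\xi_n\|^2$ for a constant $C_1$. The PL inequality and \eqref{e:track} give $y_n^2\le C(\|m_n\|^2+Z_n)$. Item~(i) and \eqref{e:norm} give $\langle m_n,P_nm_n\rangle\ge c\|m_n\|^2/(1+y_n)$. Hence there is a constant $c_1\in(0,1]$ with
\begin{equation}\label{e:master}
y_{n+1}^2\le y_n^2-c_1\min\Bigl\{1,\frac{\gamma_n}{1+y_n}\Bigr\}y_n^2-\frac{\gamma_n}2\langle m_n,P_nm_n\rangle+C_1\|\xi_n\|^2.
\end{equation}
Since $\|\xi_n\|^2\le\kappa\gamma_n^2\langle m_n,P_nm_n\rangle$, the last two terms have a nonpositive sum if $\gamma_n\le\min\{1,(2C_1\kappa)^{-1}\}$. This proves item~(iii).

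Next we show that there is a constant $B$ with $\|P_nm_n\|\le B$ for all $n$. If $\tau=0$, take $B=\kappa$. If $\tau>0$, then $\iota=0$ and $\bar\gamma=2\sup_n\Gamma_n$ is finite. As $\tau<1$, there is $B$ with $\kappa(1+\Lambda\bar\gamma B)^\tau\le B$. If the bound holds for all indices less than $n$, then $\Delta_n\le\Lambda\bar\gamma B$, and \eqref{e:norm} gives the bound for $n$.

Thus $\|\xi_n\|\le B\gamma_n$. Let $M=\max\{1,4C_1B^2/c_1\}$. If $y_n\ge M(1+\gamma_n)$, then \eqref{e:master} implies
\[
y_{n+1}^2\le y_n^2-\tfrac{c_1}2\gamma_ny_n+\tfrac{c_1}4\gamma_ny_n\le\bigl(y_n-\tfrac{c_1}8\gamma_n\bigr)^2,
\]
and $y_n-c_1\gamma_n/8\ge0$. Otherwise $y_{n+1}\le y_n+\sqrt{C_1}B\gamma_n\le(M+\sqrt{C_1}B)(1+\gamma_n)$. This proves item~(ii).
\end{proof}

\begin{lemma}\label{l:entry}
Assume Setting~\ref{set}. Then there are constants $c,C$ such that for all $k\in\N$ with $8^k\ge C\fn(R)$ it holds that $G_{n_k+1}\le C\exp(-c\,3^k/k)$.
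\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:entry}]
Since $\fn(R)\ge1$, we may assume that $k$ exceeds any given constant. Let $u_j=\iota\exp(2^k-j/k)$. We first show that there is a constant $C_2$ with
\begin{equation}\label{e:sweep}
y_{8^k+j+1}\le C_2(1+u_j)\qquad\text{for all }j\in\{0,1,\dots,3^k\}.
\end{equation}

Suppose that $\iota=0$. Then the learning rates are bounded by a constant, so Lemma~\ref{l:descent} and induction give $y_{n+1}\le\max\{CR-c\sum_{i=1}^n\gamma_i,C\}$. At least half of the indices $1,\dots,8^k$ lie outside the windows. Hence $\sum_{i=1}^n\gamma_i\ge c\,8^k$ for $n\ge8^k$, and \eqref{e:sweep} follows once $8^k/(1+R)$ is large enough.

Suppose that $\iota=1$. Then $8^k\ge\fn(R)$ implies $R\le u_0$. Moreover, $\gamma_n\le Cu_0$ for all $n\le8^k$. Lemma~\ref{l:descent} therefore gives $y_{8^k+1}\le Cu_0$. For $n=8^k+j$ in the window we have $u_j/(2\bfb)\le\gamma_n\le2(1+u_j)/\bfb$. So there are constants $c_2,C_2$ such that \eqref{e:sweep} holds for $j=0$ and
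\[
y_{8^k+j+1}\le\max\{y_{8^k+j}-c_2u_j,\,C_2(1+u_j)\}\qquad\text{for }j\in\{1,\dots,3^k\}.
\]
For large $k$ we have $C_2(e^{1/k}-1)\le c_2$ and thus $C_2(1+u_{j-1})-c_2u_j\le C_2(1+u_j)$. Induction on $j$ proves \eqref{e:sweep}.

In both cases, for large $k$ and $j>3^k/2$ we have $u_j\le u_{j-1}\le1/k$. The corresponding indices $n=8^k+j$ of the window satisfy $y_n\le2C_2$ and $(2\bfb k)^{-1}\le\gamma_n\le3(\bfb k)^{-1}$. There are at least $3^k/2$ of them. Item~(iii) of Lemma~\ref{l:descent} gives $y_{n_k+1}\le2C_2\exp(-c\,3^k/k)$, and item~(i) turns this into the assertion.
\end{proof}

\begin{lemma}\label{l:local}
Assume Setting~\ref{set}, let $\rho_1\in(\varrho,1)$, and let $z_n=(g_{n+1},m_n)\in\R^{2\fD}$ for $n\in\N_0$. Then
\begin{enumerate}
\item for all $n\in\N$ it holds that $\|\xi_n\|\le\kappa\gamma_n\|z_{n-1}\|$ and $\|z_n\|\le(2+\Lambda\kappa\gamma_n)\|z_{n-1}\|$, and
\item there are constants $\ell,s_0\in\N$, $\delta\in(0,1/2]$ such that $\|z_{s+\ell}\|\le\rho_1^\ell\|z_s\|$ whenever $s\ge s_0$, $G_{s+1}\le\delta$, and all $n\in\{s+1,\dots,s+\ell\}$ lie outside the windows and satisfy $|\gamma_n-\Gamma_n|\le\delta\Gamma_n$.
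\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:local}]
Item~(i) follows from $\|m_n\|\le\max\{\|m_{n-1}\|,\|g_n\|\}$ and $\|g_{n+1}\|\le\|g_n\|+\Lambda\|\xi_n\|$.

For item~(ii) choose $\ell$ such that $\alpha^\ell\le\rho_1^\ell/2$ and $\|A(h_{s+\ell}\lambda)\cdots A(h_{s+1}\lambda)\|_\op\le\rho_1^\ell/2$ for all $s\in\N_0$, $\lambda\in[r,r\chi]$. The constants below do not depend on $\delta$ or $s_0$. Let $\zeta=\|z_s\|$. By \eqref{e:mbound} and $qG_s\le G_{s+1}$ we have
\begin{equation}\label{e:zG}
\|z_s\|\le CG_{s+1},
\end{equation}
so that $\zeta\le C\delta$. Let $\vartheta$ be a point of $\cS$ closest to $\Theta_s$ and let $H=\Hess\cL(\vartheta)$. Item~(i) and \eqref{e:basic} show for $s\le n\le s+\ell$ that
\[
\|z_n\|\le C\zeta,\qquad\|\Theta_n-\vartheta\|\le C\zeta,\qquad G_{n+1}\le C\delta.
\]
Let $x_n=H(\Theta_n-\vartheta)$ and $\eta=\omega(C\delta)+\delta+\sup_{n>s_0}|\bfb_n-\bfb|$ with a sufficiently large constant $C$. Item~(ii) of Definition~\ref{d:class} and \eqref{e:norm} yield
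\[
\|x_n-g_{n+1}\|\le C\eta\zeta\quad(s\le n\le s+\ell),\qquad\|\gamma_nP_n-h_nI\|_\op\le C\eta\quad(s<n\le s+\ell).
\]
We have $m_n=\alpha m_{n-1}+(1-\alpha)g_n$ and $x_n=x_{n-1}-\gamma_nHP_nm_n$. Hence $\hat z_n=(x_n,m_n)$ satisfies, for $s<n\le s+\ell$,
\[
\|\hat z_n-\cA_n\hat z_{n-1}\|\le C\eta\zeta,\qquad\text{where}\qquad\cA_n=\begin{pmatrix}I-(1-\alpha)h_nH&-\alpha h_nH\\(1-\alpha)I&\alpha I\end{pmatrix}.
\]
In an orthonormal eigenbasis of $H$, the matrix $\cA_n$ is the direct sum of the matrices $A(h_n\lambda)$ over the eigenvalues $\lambda$ of $H$. For $\lambda=0$ the corresponding coordinate of $x_s$ vanishes, because $x_s$ lies in the range of $H$, and $A(0)$ maps $(0,t)$ to $(0,\alpha t)$. The choice of $\ell$ thus gives $\|\cA_{s+\ell}\cdots\cA_{s+1}\hat z_s\|\le\frac12\rho_1^\ell\|\hat z_s\|$. Altogether, $\|z_{s+\ell}\|\le(\frac12\rho_1^\ell+C\eta)\zeta$. It remains to choose $\delta$ so small and $s_0$ so large that $C\eta\le\frac12\rho_1^\ell$.
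\end{proof}

\begin{theorem}\label{t:upper}
Assume Setting~\ref{set} and let $\rho\in(\varrho,1)$. Then there are $\fC,\delta\in(0,\infty)$, independent of $\cL$, $\gamma$, and $\Theta$, with the following property. If $|\gamma_n-\Gamma_n|\le\delta\Gamma_n$ for all $n\in\N$, then there is $\vartheta\in\cS$ such that
\begin{equation}
\forall\,n\in\N_0\colon\quad\|\Theta_n-\vartheta\|\le\exp(\fC\,\fn(R))\,\rho^nR.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Fix $\rho_1\in(\varrho,\rho)$ and take $\ell,s_0,\delta$ from Lemma~\ref{l:local}. By item~(i) of that lemma, up to $\ell$ consecutive steps outside the windows multiply $\|z_n\|$ by at most a constant $C_3\ge1$. Let $C_4\ge1$ be a constant for which \eqref{e:zG} holds. Let $k_1$ be the least $k\in\N$ with $8^k\ge C_5\fn(R)$. By Lemma~\ref{l:entry} we can choose the constant $C_5\ge1$ such that
\[
n_k\ge s_0\qquad\text{and}\qquad C_3C_4G_{n_k+1}\le\delta\qquad\text{for all }k\ge k_1.
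\]
Note that $8^{k_1}\le8C_5\fn(R)$.

Fix $k\ge k_1$. We claim that $\|z_{s+\ell}\|\le\rho_1^\ell\|z_s\|$ for all $s\in n_k+\ell\N_0$ with $s+\ell\le8^{k+1}$. If this holds for the preceding values of $s$, then $\|z_n\|\le C_3\|z_{n_k}\|\le\delta$ for $n_k\le n\le s$. Hence $G_{s+1}\le\max\{G_{n_k+1},\max_{n_k\le n\le s}\|z_n\|\}\le\delta$, and Lemma~\ref{l:local} proves the claim for $s$. We conclude that
\begin{equation}\label{e:gap}
\|z_n\|\le C\rho_1^{n-n_k}\|z_{n_k}\|\qquad\text{for all }k\ge k_1,\ n_k\le n\le8^{k+1}.
\end{equation}

We now follow the quantity $\rho_1^{-n}\|z_n\|$. By item~(i) of Lemma~\ref{l:local}, each of the $3^k$ steps of the $k$-th window multiplies it by at most $\exp(C2^k)$, and each step outside the windows with index at most $8^{k_1}$ multiplies it by at most $C$. The remaining steps are covered by \eqref{e:gap}. Since $\|z_0\|\le\Lambda R$ and $\log6/\log8<0.9$, we obtain
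\[
\rho_1^{-n}\|z_n\|\le\exp\Bigl(C8^{k_1}+C\sum_{k\in\N\colon8^k<n}6^k\Bigr)\Lambda R\le\exp\bigl(C\fn(R)+Cn^{0.9}\bigr)R.
\]
As $\gamma_n\le C\exp(n^{1/3})$ and $\rho_1<\rho$, it follows that $\|\xi_n\|\le\kappa\gamma_n\|z_{n-1}\|\le\exp(C\fn(R))\rho^nR$. Summation shows that $\Theta$ has a limit $\vartheta$ which satisfies the asserted estimate. Finally, $z_n\to0$ implies $\nabla\cL(\vartheta)=0$, so $\vartheta\in\cS$ by the PL inequality.
\end{proof}

\subsection{Lower bounds on global convergence rates}

We use two classical inequalities; see \cite[Section~5.1]{BE}. Let $T_n$ be the $n$-th Chebyshev polynomial, so that $T_n(x)\le(x+\sqrt{x^2-1})^n$ for $x\ge1$. Let $J=[r,r\chi]$, let $E\subseteq J$ be a closed set of Lebesgue measure $|E|>0$, and let $p$ be a real polynomial of degree at most $n$. The inequalities of Remez and of Chebyshev state that
\begin{equation}\label{e:remez}
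\max_J|p|\le T_n\Bigl(\frac{2|J|}{|E|}-1\Bigr)\max_E|p|,\qquad|p(0)|\le T_n\Bigl(\frac{\chi+1}{\chi-1}\Bigr)\max_J|p|\le\varrho_\chi^{-n}\max_J|p|.
\end{equation}

\begin{prop}\label{p:lower}
Let $(\Phi_n)_{n\in\N}$ be an $\alpha$-$\bfb$-$\tau$-normalized momentum method, or let $\alpha\in[0,1)$, $\Phi_n(g_1,\dots,g_n)=m_n$, and $\bfb_n=1$. Let $\rho\in(0,1)$ and let $\Gamma\colon\N\to\R$ be arbitrary. Assume that for every $\lambda\in[r,r\chi]$ there is $C_\lambda\in(0,\infty)$ such that all trajectories for $\theta\mapsto\frac\lambda2\|\theta\|^2$ with learning rates $\Gamma$ and $\|\Theta_0\|\le1$ satisfy
\begin{equation}\label{e:quad}
\forall\,n\in\N_0\colon\quad\|\Theta_n\|\le C_\lambda\rho^n\|\Theta_0\|.
\end{equation}
Define polynomials in $\lambda$ by
\begin{equation}\label{e:poly}
p_0=1,\qquad w_0=0,\qquad w_n=\alpha w_{n-1}+(1-\alpha)p_{n-1},\qquad p_n=p_{n-1}-\bfb_n\Gamma_n\lambda w_n.
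\end{equation}
Then
\begin{enumerate}
\item for every $\rho_1>\rho$ it holds that $\sup_n\rho_1^{-n}\max_{[r,r\chi]}|p_n|<\infty$, and
\item it holds that $\rho\ge\max\{\varrho_\chi,\sqrt\alpha\}$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $\Theta_0=t\mathbf e$ with a unit vector $\mathbf e$. We have $\Phi_n=\bfb_nm_n+O(G_n^2)$ by \eqref{e:norm} and \eqref{e:mbound}, or $\Phi_n=m_n$. Induction on $n$ therefore shows that $\Theta_n/t\to p_n(\lambda)\mathbf e$ as $t\to0$. Hence $|p_n(\lambda)|\le C_\lambda\rho^n$ for all $\lambda\in J$, $n\in\N_0$.

The closed sets $E_M=\{\lambda\in J\colon|p_n(\lambda)|\le M\rho^n\text{ for all }n\}$, $M\in\N$, increase to $J$, so that $|E_M|\to|J|$. The first inequality in \eqref{e:remez} with $E=E_M$ and large $M$ proves item~(i). Since $p_n(0)=1$, the second one then shows that $\rho\ge\varrho_\chi$.

Suppose that $\rho<\sqrt\alpha$ and let $u_n^\lambda=\alpha^{-n/2}w_n(\lambda)$. Then $u_0^\lambda=0$ and $u_1^\lambda\ne0$. Moreover, $u^\lambda\in\ell^2(\N)$, because $|w_n(\lambda)|\le C_\lambda n\max\{\rho,\alpha\}^{n-1}$. Define a bounded self-adjoint operator $U$ on $\ell^2(\N)$ by
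\[
(Uu)_n=(1+\alpha)u_n-\sqrt\alpha\,(u_{n+1}+u_{n-1}),\qquad u_0=0.
\]
It satisfies $U\succeq(1-\sqrt\alpha)^2I$. Eliminating $p_n$ from \eqref{e:poly} gives $(Uu^\lambda)_n=\lambda(1-\alpha)\bfb_n\Gamma_nu^\lambda_n$ for all $n\in\N$. For distinct $\lambda,\mu\in J$ we thus have $\mu(Uu^\lambda)_nu_n^\mu=\lambda u_n^\lambda(Uu^\mu)_n$, and summation over $n$ yields $\langle Uu^\lambda,u^\mu\rangle=0$. So $U^{1/2}u^\lambda$, $\lambda\in J$, is an uncountable orthogonal family of nonzero vectors in $\ell^2(\N)$. This is impossible, which proves item~(ii).
\end{proof}

\subsection{Sharp global convergence rates}

\begin{cor}\label{c:sharp}
Let $\chi\in(1,\infty)$. The global $\chi$-rate of an $\alpha$-$\bfb$-$\tau$-normalized momentum method is $\varrho_\chi$ if $\alpha=0$ and is $\sqrt\alpha$ if $\alpha\ge\varrho_\chi^2$. If $0<\alpha<\varrho_\chi^2$, it lies in $[\varrho_\chi,\varrho_{\alpha,\chi}]$ (cf.\ Lemma~\ref{l:base}).
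\end{cor}

\begin{proof}[Proof of Corollary~\ref{c:sharp}]
For $\iota=0$ the sequence \eqref{e:sched} is bounded and positive and does not depend on $\Lambda$ or $\omega$. Theorem~\ref{t:upper} and Lemma~\ref{l:base} therefore give the upper bounds. The quadratic functions in Proposition~\ref{p:lower} belong to $\cF(r,\chi)$, which gives the lower bounds.
\end{proof}

\section{Optimal global convergence rates of the MUON optimizer}\label{s:muon}

In this section we prove item~(v) of Theorem~\ref{t:main} and Theorem~\ref{t:quant}, and we show that constant learning rates do not suffice.

\subsection{NS methods and MUON optimizer}

Apart from the notion of positivity, the following definition is the one used in \cite[Subsection~2.2]{BDDJ}.

\begin{definition}[MUON]\label{d:muon}
Let $\alpha\in[0,1)$, $K\in\N_0$. Let $b_{k,i}$, $k,i\in\N_0$, be real numbers, only finitely many of them nonzero, with $b_{0,1}>0$ and $b_{k,0}>0$ for $0\le k\le K$. For a real matrix $M$ and $k\in\{1,\dots,K\}$ let
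\[
X_0=\frac{M}{b_{0,0}\|M\|+b_{0,1}},\qquad X_k=\sum_{i\ge0}b_{k,i}(X_{k-1}X_{k-1}^\top)^iX_{k-1},\qquad\NS(M)=X_K.
\]
Identify $\R^\fD$ with $\R^{d_1\times\fd_1}\times\dots\times\R^{d_N\times\fd_N}$, where $\fD=\sum_{i=1}^Nd_i\fd_i$. The associated $\alpha$-MUON optimizer is given by
\[
\Phi_n(g_1,\dots,g_n)=(\NS(M_1),\dots,\NS(M_N)),\qquad(M_1,\dots,M_N)=(1-\alpha)\sum_{k=1}^n\alpha^{n-k}g_k.
\]
Let $\varphi_k(s)=\sum_ib_{k,i}s^{2i+1}$, let $\varphi=\varphi_K\circ\dots\circ\varphi_1$ (the identity if $K=0$), and let $Q$ be the polynomial with $\varphi(s)=sQ(s^2)$. We call the optimizer positive if $Q(s^2)>0$ for all $s\in[0,1/b_{0,0}]$.
\end{definition}

A global result requires some sign condition. For instance, suppose that $\varphi(1/b_{0,0})<0$, that $\cL(\theta)=\frac r2\|\theta\|^2$, and that $\Theta_0$ is a large multiple of a coordinate vector. Then every step with a positive learning rate moves away from the minimizer.

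\subsection{Sharp global convergence rates of MUON}\label{ss:muonsharp}

\begin{lemma}\label{l:muon}
Every positive $\alpha$-MUON optimizer is an $\alpha$-$\bfb$-$0$-normalized momentum method with $\bfb=Q(0)/b_{0,1}=b_{0,1}^{-1}\prod_{k=1}^Kb_{k,0}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:muon}]
Fix $q\in(\alpha,1)$, let $\bfb_n=\bfb$, and let $M$ be a block of $m_n$. A singular value decomposition of $X_0$ shows that $\NS(M)=Q(X_0X_0^\top)X_0$. We let $P_n$ act on this block by
\[
Y\mapsto(b_{0,0}\|M\|+b_{0,1})^{-1}Q(X_0X_0^\top)Y.
\]
Then $P_n$ is symmetric and $\Phi_n=P_nm_n$. Every eigenvalue of the block has the form
\[
\frac{Q(s^2)}{b_{0,0}\|M\|+b_{0,1}}\qquad\text{with}\qquad0\le s\le\|X_0\|\le\min\Bigl\{\frac1{b_{0,0}},\frac{\|M\|}{b_{0,1}}\Bigr\}.
\]
On $[0,1/b_{0,0}]$ the function $s\mapsto Q(s^2)$ is Lipschitz continuous and lies between two positive constants. So there are $c,C\in(0,\infty)$, depending only on the coefficients, such that these eigenvalues lie in $[c/(1+\|M\|),C]$, differ from $\bfb$ by at most $C\|M\|$, and $\|\NS(M)\|\le C$. Together with \eqref{e:mbound} this proves \eqref{e:norm}.
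\end{proof}

Lemma~\ref{l:muon} and Corollary~\ref{c:sharp} give the following result.

\begin{cor}\label{c:muon}
Let $\chi\in(1,\infty)$, $\alpha\in\{0\}\cup[\varrho_\chi^2,1)$. Then every positive $\alpha$-MUON optimizer has global $\chi$-rate $\max\{\varrho_\chi,\sqrt\alpha\}$.
\end{cor}

\begin{proof}[Proof of Theorem~\ref{t:quant}]
For $\varepsilon=1$ the assertion is Theorem~\ref{t:upper} with $\iota=1$, by Lemma~\ref{l:muon} and item~(i) of Lemma~\ref{l:base}. For $\varepsilon\in(0,1]$ let $\tilde\cL(\theta)=\varepsilon^{-2}\cL(\varepsilon\theta)$. Then $\tilde\cL\in\cF(r,\chi,\Lambda,\omega)$, since $\omega(\varepsilon t)\le\omega(t)$, and $\nabla\tilde\cL(\Theta_n/\varepsilon)=\nabla\cL(\Theta_n)/\varepsilon$. The value of $\NS(M)$ for $b_{0,1}=\varepsilon$ equals the value of $\NS(M/\varepsilon)$ for $b_{0,1}=1$. Hence $\Theta/\varepsilon$ is a trajectory for $\tilde\cL$ of the optimizer with $b_{0,1}=1$ and learning rates $\gamma/\varepsilon$. As $\Gamma/\varepsilon$ does not depend on $\varepsilon$, the case $\varepsilon=1$ applies to this trajectory and gives the assertion with the same $\fC$ and $\delta$.
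\end{proof}

The next result adapts the two-cycle that is known for $b_{0,1}=0$ (cf.\ \cite[Section~4]{LT}).

\begin{prop}\label{p:const}
Consider a positive $\alpha$-MUON optimizer and let $r,\gamma\in(0,\infty)$, $\chi\in(1,\infty)$. Then there are a convex $\cL\in\cF(r,\chi)$ and a trajectory with constant learning rate $\gamma$ that does not converge.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:const}]
On the first coordinate axis the NS map acts as the odd function $f(t)=\varphi(t/(b_{0,0}|t|+b_{0,1}))$. Let $a=\gamma\varphi(1/b_{0,0})>0$. For $G>0$ let
\[
\mu_n=\frac{(1-\alpha)(1-(-\alpha)^n)}{1+\alpha}\ge(1-\alpha)^2,\qquad a_n=\gamma f(G\mu_n),\qquad x_n=\frac a2+\sum_{i=1}^n(-1)^ia_i.
\]
We have $\gamma f(t)-a=O(t^{-1})$ and $f'(t)=O(t^{-2})$ as $t\to\infty$, and $\sum_n|\mu_{n+1}-\mu_n|<\infty$. Therefore
\[
\sup_n|x_n-(-1)^na/2|\le\sup_n|a_n-a|+\sum_n|a_{n+1}-a_n|=O(1/G).
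\]
Fix $G$ such that the left-hand side is at most $a/4$. Choose an even convex $\psi\in C^2(\R,\R)$ with $\psi'=G$ on $[a/4,3a/4]$ and with $\psi''=r$ near $0$ and outside a compact set. Then $\psi'(x)/x$ lies between two positive constants, so $\cL(\theta)=\psi(\theta_1)+\frac r2\sum_{j\ge2}\theta_j^2$ belongs to $\cF(r,\chi)$. Along $\Theta_n=(x_n,0,\dots,0)$ the first coordinates of $g_n$ and $m_n$ are $(-1)^{n-1}G$ and $(-1)^{n-1}G\mu_n$, and the other coordinates vanish. Hence $\Theta$ is a trajectory, and it does not converge.
\end{proof}

\subsection{Orthogonalization methods used in practice}

\begin{lemma}\label{l:practical}
The three choices of coefficients in \cite[Subsection~2.6]{BDDJ} define positive MUON optimizers. These are the classical NS method, the quintic iteration of \cite{Jordan}, and the Polar Express method \cite{Amsel}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:practical}]
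For the classical method, $b_{0,0}=1$ and $\varphi_k(s)=s(3-s^2)/2$. This function maps $[0,1]$ into itself, and $(3-s^2)/2\ge1$ there. For the other two methods, $\varphi_k(s)=s(b_{k,0}+b_{k,1}s^2+b_{k,2}s^4)$, and the coefficients obey the following bounds.
\[
\begin{array}{c|c|ccccc}
&\text{quintic}&\multicolumn{5}{c}{\text{Polar Express, }k=1,\dots,5}\\\hline
b_{k,0}\ge&3.44&8.15&4.04&3.89&3.28&2.34\\
|b_{k,1}|\le&4.78&22.49&2.81&2.78&2.37&1.71\\
b_{k,2}\ge&2.03&15.87&0.50&0.50&0.46&0.42
\end{array}
\]
In each column $b_{k,1}^2<4b_{k,0}b_{k,2}$, so the factor $b_{k,0}+b_{k,1}s^2+b_{k,2}s^4$ is positive on $\R$. In all three cases $Q(s^2)$ is thus a product of positive factors (cf.\ \cite[Section~5]{DDJ} and \cite[Section~3]{LT} for related verifications).
\end{proof}

\section{Optimal global convergence rates of the RMSprop and the Adam optimizers}\label{s:adam}

In this section we prove items~(iii) and~(iv) of Theorem~\ref{t:main}. The common assumption $\alpha^2<\beta$ is not needed.

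\subsection{RMSprop and Adam optimizers}

\begin{definition}[RMSprop and Adam]\label{d:adam}
Let $\alpha\in[0,1)$, $\beta\in(0,1)$, $\varepsilon\in(0,\infty)$ and let $m_n$ be as in \eqref{e:mG}. Consider the optimizer with the components
\[
\Phi_n^j(g_1,\dots,g_n)=\frac{m_{n,j}}{(1-\alpha^n)(\varepsilon+V_{n,j})},\qquad V_{n,j}=\Bigl(t_n\sum_{i=0}^{n-1}\beta^i|g_{n-i,j}|^2\Bigr)^{1/2},\qquad j\in\{1,\dots,\fD\}.
\]
For $t_n=(1-\beta)/(1-\beta^n)$ it is the $\alpha$-$\beta$-$\varepsilon$-Adam optimizer. For $\alpha=0$ and $t_n=1-\beta$ it is the $\beta$-$\varepsilon$-RMSprop optimizer.
\end{definition}

\subsection{Sharp global convergence rates of RMSprop and Adam}

\begin{lemma}\label{l:adam}
Let $\tau\in[0,1)$ satisfy $\alpha<\beta^{(1-\tau)/2}$. Then both optimizers in Definition~\ref{d:adam} are $\alpha$-$\varepsilon^{-1}$-$\tau$-normalized momentum methods.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:adam}]
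Fix $q\in(\max\{\alpha,\sqrt\beta\},1)$, let $\bfb_n=[\varepsilon(1-\alpha^n)]^{-1}$, and let $P_n$ be diagonal with the entries $[(1-\alpha^n)(\varepsilon+V_{n,j})]^{-1}$. These entries lie between $(\varepsilon+V_{n,j})^{-1}$ and $[(1-\alpha)\varepsilon]^{-1}$ and differ from $\bfb_n$ by at most $V_{n,j}/[(1-\alpha)\varepsilon^2]$. Since $t_n\le1$, we have $V_{n,j}\le(1-\beta/q^2)^{-1/2}G_n$. This proves the first two conditions in \eqref{e:norm}.

Let $W=(1-\beta)^{-1/2}V_{n,j}$. Since $t_n\ge1-\beta$, we have $|g_{n-i,j}|\le\beta^{-i/2}W$ for $0\le i<n$. Hence, for $1\le i<n$,
\[
|g_{n-i,j}-g_{n,j}|\le\min\{2\beta^{-i/2}W,\ i(1+\Delta_n)\}\le(2\beta^{-i/2}W)^{1-\tau}\bigl(i(1+\Delta_n)\bigr)^\tau.
\]
It follows that
\[
|m_{n,j}|\le|g_{n,j}|+\sum_{i=1}^{n-1}\alpha^i|g_{n-i,j}-g_{n,j}|\le W+2W^{1-\tau}(1+\Delta_n)^\tau\sum_{i=1}^\infty i\bigl(\alpha\beta^{-(1-\tau)/2}\bigr)^i,
\]
and the series converges. As $V/(\varepsilon+V)\le1$ and $V^{1-\tau}/(\varepsilon+V)\le\varepsilon^{-\tau}$ for all $V\ge0$, this proves the third condition.
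\end{proof}

A number $\tau$ as in Lemma~\ref{l:adam} exists for all $\alpha\in[0,1)$, $\beta\in(0,1)$. Corollary~\ref{c:sharp} therefore gives the following result.

\begin{cor}\label{c:adam}
Let $\chi\in(1,\infty)$, $\alpha\in[\varrho_\chi^2,1)$, $\beta\in(0,1)$, $\varepsilon\in(0,\infty)$. Then the $\beta$-$\varepsilon$-RMSprop optimizer has global $\chi$-rate $\varrho_\chi$ and the $\alpha$-$\beta$-$\varepsilon$-Adam optimizer has global $\chi$-rate $\sqrt\alpha$.
\end{cor}

For RMSprop, and for Adam with $\alpha^2<\beta$, one may take $\tau=0$. In these cases Theorem~\ref{t:upper} also applies with $\iota=1$, so the global phase again costs $O([\log(e+R)]^3)$ steps.

\section{Global convergence rates of the GD and the momentum optimizers}\label{s:gd}

In this section we prove items~(i) and~(ii) of Theorem~\ref{t:main}. We show that learning rates which give linear convergence on quadratics lead to divergence on another function in $\cF(r,\chi)$.

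\subsection{GD and momentum optimizers}

\begin{definition}[GD and momentum GD]\label{d:gd}
For $\alpha\in[0,1)$ the $\alpha$-momentum GD optimizer is given by $\Phi_n(g_1,\dots,g_n)=(1-\alpha)\sum_{k=1}^n\alpha^{n-k}g_k$. The GD optimizer is the case $\alpha=0$.
\end{definition}

\subsection{Lower bounds on global convergence rates of GD and momentum}

The objective function in the next proof has six sharp ridges along rays from the origin. The trajectory creeps along a ridge while the learning rate is small. At every large learning rate it jumps to the next ridge and thereby moves outwards.

\begin{prop}\label{p:div}
Let $\fD\ge2$, $\alpha\in[0,1)$, $\rho\in(0,1)$, $r\in(0,\infty)$, $\chi\in(1,\infty)$ and let $\Gamma\colon\N\to(0,\infty)$ be bounded. Assume that the $\alpha$-momentum GD optimizer satisfies \eqref{e:quad} for all $\lambda\in[r,r\chi]$. Then there are a smooth $\cL\in\cF(r,\chi)$ with $\cS=\{0\}$ and a trajectory $\Theta$ with learning rates $\Gamma$ such that $\|\Theta_n\|\to\infty$.
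\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:div}]
\emph{Step 1: Large learning rates have positive density.} Let $\bar\Gamma=\sup_n\Gamma_n$, let $\sigma_n=\sum_{i=1}^n\Gamma_i$, and let $p_n,w_n$ be as in \eqref{e:poly} with $\bfb_n=1$. For complex $\lambda$, the $n$-th step multiplies $\max\{|p_{n-1}|,|w_{n-1}|\}$ by at most $1+|\lambda|\Gamma_n$. Hence $|p_n(\lambda)|\le\exp(|\lambda|\sigma_n)$.

We apply the two-constants theorem \cite[Section~4.3]{Ransford} to the domain $\{|\lambda|<2r\chi\}\setminus[r,r\chi]$. If $\nu\in(0,1)$ is the harmonic measure of the slit at $0$, it states that
\[
1=|p_n(0)|\le\Bigl(\max_{[r,r\chi]}|p_n|\Bigr)^\nu\Bigl(\max_{|\lambda|=2r\chi}|p_n(\lambda)|\Bigr)^{1-\nu}.
\]
By item~(i) of Proposition~\ref{p:lower} the first factor decays exponentially. So there are $c,C\in(0,\infty)$ with $\sigma_n\ge2cn-C$ for all $n$. Let $N_n$ be the number of $i\le n$ with $\Gamma_i\ge c$. Then $\sigma_n\le cn+\bar\Gamma N_n$ and thus $N_n\ge(cn-C)/\bar\Gamma$.

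\emph{Step 2: The objective function.} Choose $\mu>0$ so small that $a=1-2\mu\bar\Gamma$ satisfies $a\ge\max\{\frac9{10},\frac{1+\alpha}2\}$ and $a(3/2)^{c/\bar\Gamma}>1$. Then $a^n(3/2)^{N_n}\to\infty$, and there is $X\ge1$ such that
\[
R_n:=Xa^n(3/2)^{N_n}\ge1\qquad\text{for all }n\in\N_0.
\]
Let $B=3/c$ and choose $\eta\in(0,\frac1{10}]$, $M\in(0,\infty)$ with $(1-\alpha)M\eta=5B$ and $M\eta^2\le\mu/2$.

It suffices to treat $\fD=2$, since for $\fD>2$ we can add $\frac r2\sum_{j\ge3}\theta_j^2$. By \emph{frame $i$} we mean the Cartesian coordinates $(x,y)$ obtained by rotating the standard axes counterclockwise by $i\pi/3$. The \emph{$i$-th wedge} is the set $\{x>0,\ |y|\le\eta x\}$ in frame $i$. There are six wedges and they are disjoint. On each of them $\frac12(\mu x^2-My^2)\ge\frac\mu5\|\theta\|^2$. Hence there is a smooth function $\Psi\colon\R^2\setminus\{0\}\to\R$, positively homogeneous of degree two, which satisfies $\Psi(\theta)\ge\frac\mu8\|\theta\|^2$ everywhere and equals $\frac12(\mu x^2-My^2)$ on each wedge in its frame.

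Let $\zeta\colon[0,\infty)\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\psi\colon[0,\infty)\to\R$ be smooth with $\psi'>0$ on $(0,\infty)$, with $\psi(s)=rs^2/2$ near $0$, and with $\psi'(s)=\mu s/4$ for $s\ge\frac12$. Define
\[
\cL(\theta)=\psi(\|\theta\|)+\zeta(\|\theta\|)\bigl(\Psi(\theta)-\tfrac\mu8\|\theta\|^2\bigr).
\]
This function is smooth, its Hessian is bounded, and $\Hess\cL(0)=rI$. Its radial derivative is at least $\psi'(\|\theta\|)$, which is at least a positive multiple of $\|\theta\|$. Hence $\cS=\{0\}$, the PL inequality holds, and $\cL\in\cF(r,\chi)$. At points of a wedge with $x\ge1$ the gradient is $(\mu x,-My)$.

\emph{Step 3: One step of the method.} Write a position $\theta$ and a momentum $m$ in frame $i$ as $\theta=(x,y)$ and $-m=(u,v)$. We call $(\theta,m)$ \emph{admissible} in frame $i$ if $x\ge1$, $|y|\le\eta x$, and
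\begin{equation}\label{e:adm}
-2\mu x\le u\le Bx,\qquad\sgn(y)\,v\ge-Bx.
\end{equation}
A step with learning rate $\gamma\in(0,\bar\Gamma]$ maps an admissible state to the state $(\theta',m')$ given by
\[
u'=\alpha u-(1-\alpha)\mu x,\qquad v'=\alpha v+(1-\alpha)My,\qquad x'=x+\gamma u',\qquad y'=y+\gamma v'.
\]
We have $-(1+\alpha)\mu x\le u'\le\alpha Bx$ and thus $x'\ge ax\ge\frac{1+\alpha}2x$. It follows that $-2\mu x'\le u'\le Bx'$. If $y'v'<0$, then $y=y'-\gamma v'$ has the sign of $y'$, and hence $\sgn(y')v'\ge\alpha\sgn(y)v\ge-Bx'$. If $y'v'\ge0$, this bound is trivial. So the new state again satisfies \eqref{e:adm}.

If $y=\pm\eta x$, then $\pm v'\ge4Bx$ and hence $\pm y'-\eta x'=\gamma(\pm v'-\eta u')>0$. Therefore
\begin{equation}\label{e:exit}
y=\pm\eta x\ \Longrightarrow\ \pm\frac{y'}{x'}>\eta,\qquad\quad y=\eta x,\ \gamma\ge c\ \Longrightarrow\ \frac{y'}{x'}\ge\frac{4B\gamma}{1+B\gamma}\ge3.
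\end{equation}

\emph{Step 4: The initial value.} Consider the trajectories with $\Theta_0=(X,Xt)$, $t\in J_0=[-\eta,\eta]$. They depend continuously on $t$. We construct nonempty compact intervals $J_0\supseteq J_1\supseteq\cdots$ with two properties in frame $N_n$. First, for all $t\in J_n$ the state $(\Theta_n,m_n)$ is admissible and satisfies $x\ge R_n$. Second, the slope $y/x$ takes both values $\pm\eta$ on $J_n$. Both properties hold for $n=0$.

Suppose that they hold for $n$, and consider the step with $\gamma=\Gamma_{n+1}$. The slope $y'/x'$ is continuous on $J_n$, because $x'>0$. We use the elementary fact that a continuous function whose image of $J_n$ contains a compact interval maps some compact subinterval of $J_n$ exactly onto that interval.

If $\gamma<c$, then by \eqref{e:exit} we can choose $J_{n+1}$ such that $y'/x'$ maps it onto $[-\eta,\eta]$. Since $x'\ge aR_n=R_{n+1}$, Step~3 gives both properties for $n+1$.

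If $\gamma\ge c$, then by \eqref{e:exit} the image of $y'/x'$ contains $[0,3]$. In frame $N_n$ the next wedge consists of the points with positive first coordinate and slope in
\[
\Bigl[\frac{\sqrt3-\eta}{1+\sqrt3\eta},\frac{\sqrt3+\eta}{1-\sqrt3\eta}\Bigr]\subseteq[0,3].
\]
Choose $J_{n+1}$ such that $y'/x'$ maps it onto this interval. For $t\in J_{n+1}$ write $\theta'=(\tilde x,\tilde y)$ and $-m'=(\tilde u,\tilde v)$ in frame $N_{n+1}=N_n+1$. Then $\tilde y/\tilde x$ ranges exactly over $[-\eta,\eta]$. From $\frac9{10}x\le x'=\frac12\tilde x-\frac{\sqrt3}2\tilde y\le\frac35\tilde x$ we get $\tilde x\ge\frac32x\ge R_{n+1}$. In particular, $\|\theta\|\le\tilde x$ and $\|\theta'\|\le2\tilde x$. Since $-m'=(\theta'-\theta)/\gamma$, it follows that $\tilde u\ge0$ and $\|m'\|\le3\tilde x/c=B\tilde x$. The new state is therefore admissible, which completes the induction.

For $t\in\bigcap_nJ_n$ we obtain $\|\Theta_n\|\ge R_n\to\infty$.
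\end{proof}

\begin{cor}\label{c:gd}
Let $\fD\ge2$, $\chi\in(1,\infty)$, $\alpha\in[0,1)$. Then the $\alpha$-momentum GD optimizer has global $\chi$-rate $1$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{c:gd}]
If some $\rho\in(0,1)$ were attainable, then the learning rates from Definition~\ref{d:rate} would satisfy \eqref{e:quad}. Proposition~\ref{p:div} would then give a divergent trajectory for a function in $\cF(r,\chi)$, which contradicts Definition~\ref{d:rate}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Amsel} N.~Amsel, D.~Persson, C.~Musco, and R.~M.~Gower. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932 (2025).
\bibitem{BDDJ} T.~Beretti, S.~Dereich, T.~Do, and A.~Jentzen. Optimal higher order convergence rates for the MUON optimizer. arXiv:2611.15825 (2026).
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
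\bibitem{DJR} S.~Dereich, A.~Jentzen, and A.~Riekert. Sharp higher order convergence rates for the Adam optimizer. arXiv:2504.19426 (2025).
\bibitem{DDJ} T.~Do, S.~Dereich, and A.~Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607 (2026).
\bibitem{FY} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--{\L}ojasiewicz inequality. arXiv:2603.21516 (2026).
\bibitem{Goffin} J.-L.~Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Programming} 13 (1977), 329--347.
\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).
\bibitem{Hernanz} M.~Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310 (2026).
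\bibitem{RMS} G.~Hinton, N.~Srivastava, and K.~Swersky. \emph{Neural Networks for Machine Learning}, Lecture~6. Lecture slides, 2012.
\bibitem{JGM} P.~Jawanpuria, B.~Garai, and B.~Mishra. Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747 (2026).
\bibitem{Jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636 (2016).
\bibitem{KW} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--{\L}ojasiewicz inequality. arXiv:2410.16849 (2024).
\bibitem{KB} D.~P.~Kingma and J.~Ba. Adam: A method for stochastic optimization. arXiv:1412.6980 (2014).
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016), 57--95.
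\bibitem{LT} P.~Li and V.~Y.~F.~Tan. Last-iterate stationarity of Muon with finitely many Newton-Schulz iterations. arXiv:2610.34158 (2026).
\bibitem{LY} D.~G.~Luenberger and Y.~Ye. \emph{Linear and Nonlinear Programming}, third ed. Springer, 2008.
\bibitem{MHCC} J.~Ma, Y.~Huang, Y.~Chi, and Y.~Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474 (2026).
\bibitem{Polyak} B.~T.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4, no.~5 (1964), 1--17.
\bibitem{PZ} L.~Pronzato and A.~Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.} 50 (2011), 597--617.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{VSL} B.~Van Scoy and L.~Lessard. The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168 (2025).
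\bibitem{YLFH} J.~Yang, X.~Li, I.~Fatkhullin, and N.~He. Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. In \emph{Advances in Neural Information Processing Systems} (2023).
\bibitem{Young} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.} 32 (1953), 243--255.
\bibitem{YFL} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing Polyak--{\L}ojasiewicz functions. In \emph{Conference on Learning Theory} (2023).
\bibitem{ZH} X.~Zhu and Z.~Huang. Proximal Adam algorithm for nonsmooth composite optimization and linear convergence under proximal PL geometry. arXiv:2611.17727 (2026).
\end{thebibliography}

\end{document}
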